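\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mC}{\mathcal C}
\newcommand{\mG}{\mathcal G}
\newcommand{\Cg}{C_{\mathrm{grad}}}
\newcommand{\Cb}{C_{\mathrm{bias}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{Deep ReLU Networks Have Few Activation Patterns\\ Under a Sharp Gradient Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

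\begin{abstract}
A ReLU network with $N$ neurons and $n$ inputs can have exponentially many activation patterns. Hanin and Rolnick showed that with random biases the expected number in a cube is only $O(N^n)$, at any depth. Their hypothesis on gradients amounts to an almost sure Lipschitz bound. We determine how many gradient moments are actually needed. A single moment of order $m>n$, averaged over the cube, gives $O(N^n)$. If $m<n$, the expected count can be exponential. If $m=n$, it is always polynomial, but for $n\geq3$ the degree can exceed $n$ and is at least $(1+\ln2)n-2$ in the worst case. We also go beyond the mean. The threshold for the $p$th moment of the count is $m=np$, and under the original hypotheses the count has a depth-independent log-normal upper tail, for which we find the optimal leading constant.
\end{abstract}

\section{Introduction}

How complicated is the function computed by a typical deep network? For ReLU networks, a standard way to make this question precise is to count activation regions, the convex pieces of input space on which the set of active neurons is fixed. Carefully chosen parameters give a number of regions exponential in the depth \cite{montufar,raghu,serra,telgarsky}. Hanin and Rolnick \cite{HRb} showed that two properties of a random network rule this out: biases with density at most $\Cb$, and neurons with gradients of size at most $\Cg$. For a network with $n$ inputs and $N\geq n$ neurons, they bounded the number $R$ of regions meeting a large enough cube of side $\delta$ by
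\begin{equation}\label{E:HR}
\E R~\leq~\frac{(T\delta N)^n}{n!},\qquad T=T(\Cb,\Cg).
\end{equation}

This leaves two questions. The first concerns the hypothesis, which asks that $\E\|\nabla z(x)\|^m\leq\Cg^m$ for every pre-activation $z$, every $x$ and \emph{every} $m$. Letting $m\to\infty$ shows that each neuron must be almost surely $\Cg$-Lipschitz. A single neuron with Gaussian weights fails this test. How rare must large gradients be for \eqref{E:HR} to hold? The second question concerns the conclusion, which controls only the mean. How likely is a deep network to have far more regions than \eqref{E:HR} predicts? Our contributions are as follows.

\begin{itemize}
\item We prove \eqref{E:HR} from one gradient moment of any order $m>n$, averaged over the cube. If $m>np$, a bound of the same form holds for $(\E R^p)^{1/p}$ (Theorem \ref{T:main}(a)). Skip connections and tied weights are allowed, and weights may depend on earlier biases.
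\item We show that the threshold $np$ is optimal, and that the mean behaves differently at the threshold than on either side of it (Theorems \ref{T:main}(b) and \ref{T:sharp}(a,b)). For fixed $n\geq3$ and bounded $\Cb,\Cg,\delta$, the worst case is as follows, where $\gamma_n:=1/\log_2\frac{n}{n-1}$ lies between $(n-1)\ln2$ and $n\ln 2$.
\begin{center}
\begin{tabular}{ll}
\toprule
Order of the gradient moment & Largest possible $\E R$\\
\midrule
$m>n$ & $\Theta(N^n)$\\
$m=n$ & between $N^{n+\gamma_n-1-o(1)}$ and $O(N^{n+2\gamma_n+2})$\\
$m<n$ & $2^{\Theta(N)}$\\
\bottomrule
\end{tabular}
\end{center}
\item Under the hypotheses of \cite{HRb}, we prove that $R$ exceeds an explicit bound for its mean by a factor $2^{nu}$ with probability at most $2^{-nu(u+1)/2}$. Deep networks attain this rate to leading order in the exponent (Theorems \ref{T:main}(c) and \ref{T:sharp}(c)).
\end{itemize}

The upper bounds come from adding neurons one at a time. A new neuron at most doubles the number of regions in a small cube, and it does anything there only if its bias falls among the values its pre-activation takes on that cube. What matters is therefore the oscillation of the pre-activation. An $L^m$ norm of the gradient controls the oscillation on a cube when $m>n$, and this is the source of the threshold.

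Section \ref{S:think} gives definitions and three geometric lemmas. Section \ref{S:main} states the main theorem, explains the idea behind it, and states the lower bounds. The networks that give these lower bounds are built in \S\ref{S:max}. The upper bounds are proved in the appendices.

\subsection{Relation to Prior Work}

The closest result is Theorem 5 of Hanin and Rolnick \cite{HRb}, which builds on their co-area estimates in \cite{HRa}. Tseran and Mont\'ufar \cite[Theorem 9]{TM} extended it to maxout networks with $T=2^5\Cb\Cg$, again assuming one constant for all gradient moments. For expected counts along curves a first moment is enough; see \cite{HRa} and, for general piecewise linear activations, \cite{goujon}. For wide Gaussian networks of fixed depth, the asymptotic mean number of regions on a line is computed in \cite{kogan,OH}, and \"Ozkan and Hirsch \cite{OH} also compute the mean area of the region boundaries. These results are all about means. We know of no earlier work that locates the moment threshold for $n\geq2$, or that bounds higher moments of $R$ under hypotheses of this generality.

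The co-area formula involves at most $n$ gradients at once, so one might expect it to give \eqref{E:HR} from $n$ moments. However, it evaluates those gradients after the biases of the neurons involved have been set equal to their pre-activations, and an unconditional moment does not control them in that situation. Theorem \ref{T:sharp}(b) shows that, for the networks considered here, $n$ moments do not imply \eqref{E:HR}.

Our proofs use several classical ideas. We weigh regions by the Wills functional \cite{wills}, in Hadwiger's integral form \cite{hadwiger}. Martingales built from sums over cells are a standard tool for random cell division \cite{ST}. Lemma \ref{L:morrey} is Morrey's inequality with explicit constants, Lemma \ref{L:segment} is a simple trace inequality, and the adaptive subdivision of a cube according to a Sobolev norm is due to Birman and Solomyak \cite{BS}. The examples start from the folding constructions of \cite{montufar,telgarsky}.

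\section{How to Weigh Activation Regions}\label{S:think}

In \S\ref{S:cells} we describe how regions are formed one neuron at a time. In \S\ref{S:wills} we give each region a weight that grows slowly under a random cut, and in \S\ref{S:osc} we relate this growth to gradients. The lemmas are proved in Appendix \ref{A:lemmas}. We write $\avg$ for an average with respect to volume or counting measure, and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable $X$. Cubes are closed and, after a rotation of coordinates, parallel to the axes.

\subsection{Activation Regions and Cells}\label{S:cells}

\begin{definition}[Networks]
A ReLU net with $n$ inputs is an ordered list of $N\geq1$ neurons. Neuron $i$ outputs $(z_i(x)-b_i)_+$, where $t_+=\max\{t,0\}$ and $b_i$ is its bias. Its pre-activation $z_i$ is a linear combination of the coordinates of $x\in\R^n$ and the outputs of neurons $1,\dots,i-1$. The coefficients are its incoming weights.
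\end{definition}

This includes layered networks of any depth, with or without skip connections. The output layer plays no role.

\begin{definition}[Cells and Activation Regions]
The cells of a cube $Q$ at time $i\in\{0,\dots,N\}$ are the non-empty sets
\[
\{x\in\operatorname{int}Q:\ \sigma_j(z_j(x)-b_j)>0\text{ for all }j\leq i\},\qquad \sigma\in\{-1,1\}^i.
\]
We write $R(Q)$ for the number of cells at time $N$. It is the number of activation regions that meet $Q$.
\end{definition}

By induction, each cell at time $i-1$ is open and convex, and $z_i$ is affine on it. Neuron $i$ \emph{cuts} the cell if $z_i-b_i$ takes both signs there. Under our hypothesis on biases, $z_i-b_i$ almost surely does not vanish identically on any cell. So each cell either persists or is cut in two. We always have $R(Q)\leq2^N$, and if $Q$ is divided into finitely many cubes $Q'$, then $R(Q)\leq\sum_{Q'}R(Q')$.

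\subsection{Cells and the Wills Functional}\label{S:wills}

A large cell is more likely to be cut than a small one, so it should count for more. For $\lambda>0$ and a non-empty bounded convex set $P$, put
\[
W_\lambda(P):=\lambda^n\int_{\R^n}e^{-\pi\lambda^2\dist(x,P)^2}\,dx,\qquad W_\lambda(\emptyset):=0.
\]
This is the Wills functional of $\lambda P$. A point has weight $1$, and for a cube the integral factors over coordinates. Hence
\begin{equation}\label{E:wills}
W_\lambda(P)\geq1,\qquad W_\lambda(\text{cube of side }h)=(1+\lambda h)^n.
\end{equation}

\begin{lemma}[Effect of One Cut]\label{L:cut}
Let $P$ be non-empty, open, bounded and convex. Let $z$ be affine on $P$, with $|z(x)-z(y)|\leq L\|x-y\|^\alpha$ for $x,y\in P$, where $0<\alpha\leq1$. Put
\[
\Delta(t):=W_\lambda(P\cap\{z>t\})+W_\lambda(P\cap\{z<t\})-W_\lambda(P).
\]
Then $0\leq\Delta(t)\leq W_\lambda(P)$ for all but at most one $t$, and
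\[
\int_\R\Delta(t)\,dt~\leq~2^{1-\alpha}L\lambda^{-\alpha}\,W_\lambda(P).
\]
\end{lemma}

The constant depends neither on the dimension nor on the shape of $P$.

\subsection{Gradients and Oscillation}\label{S:osc}

\begin{lemma}[Oscillation for $m>n$]\label{L:morrey}
Let $z$ be Lipschitz on a cube $Q$ of side $h$. Let $n<m<\infty$, $\alpha=1-n/m$ and $g=(\avg_Q\|\nabla z\|^m)^{1/m}$. Then
\[
|z(x)-z(y)|~\leq~\frac3\alpha\,g\,(h\sqrt n)^{1-\alpha}\|x-y\|^\alpha,\qquad x,y\in Q.
\]
\end{lemma}

For $m=n\geq2$ the oscillation on $Q$ is no longer controlled. The oscillation on each single cell still is.

\begin{lemma}[Oscillation for $m=n$]\label{L:segment}
If $z$ is Lipschitz on a cube $Q$ and affine on a segment $[x,y]\subset Q$, then
\[
|z(x)-z(y)|~\leq~8n^{3/2}\Big(\int_Q\|\nabla z\|^n\Big)^{1/n}.
\]
\end{lemma}

\section{Main Result}\label{S:main}

\subsection{Formal Statement}

\begin{theorem}[Counting Regions with One Gradient Moment]\label{T:main}
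Let $\mC\subset\R^n$ be a cube of side $\delta$, and let $0<m\leq\infty$. Consider a ReLU net with $N$ neurons and random weights and biases, and suppose there are constants $\Cb,\Cg>0$ such that for every $i$:
\begin{enumerate}
\item Given $b_1,\dots,b_{i-1}$ and the incoming weights of neurons $1,\dots,i$, the bias $b_i$ has a density bounded by $\Cb$.
\item We have $\avg_{x\in\mC}\E\|\nabla z_i(x)\|^m\leq\Cg^m$. For $m=\infty$ this means that $z_i$ is almost surely $\Cg$-Lipschitz on $\mC$.
\end{enumerate}
Put $R=R(\mC)$ and $\Lambda=\Cb\Cg\,\delta N$.
\begin{enumerate}
\item[(a)] Let $p\geq1$, $\varepsilon>0$ and $(1+\varepsilon)np\leq m<\infty$. There is a constant $K$, depending only on $p$ and $\varepsilon$, such that
\[
(\E R^p)^{1/p}~\leq~K^n\Big(1+n^{n/(2m)}\,\frac{\Lambda}{n}\Big)^n.
\]
\item[(b)] Let $m=n\geq2$. There is a constant $K_n$, depending only on $n$, such that
\[
\E R~\leq~K_n(1+\Lambda)^nN^{2\gamma_n+2},\qquad\gamma_n=1/\log_2\tfrac n{n-1}.
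\]
\item[(c)] Let $m=\infty$ and $B=e^n(1+\Lambda/n)^n$. For all integers $p\geq1$ and all real $u\geq0$,
\[
\E R^p~\leq~2^{np(p-1)/2}B^p,\qquad\Prob(R\geq2^{nu}B)~\leq~2^{-nu(u+1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{T:main} contains \eqref{E:HR}. Hanin and Rolnick bound the density of a bias given \emph{all} other parameters, which implies Condition 1 by averaging. Their gradient hypothesis implies Condition 2 with $m=\infty$, by Fubini's theorem. If $N\geq n$ and $\delta\geq1/(\Cb\Cg)$, then $\Lambda\geq n$ and $B\leq(2e\Lambda)^n/n!$. So the case $p=1$ of (c) gives \eqref{E:HR} with $T=2e\Cb\Cg$. In the same way, (a) gives \eqref{E:HR} with $T=2Kn^{n/(2m)}\Cb\Cg$ for every $m>n$. This $T$ is bounded independently of the dimension once $m\geq n\max\{2,\ln n\}$.
\end{remark}

We prove Theorem \ref{T:main} in Appendix \ref{A:main}. In Appendix \ref{A:shared} we extend (a) to biases shared within a convolutional channel. The next two consequences are proved in Appendix \ref{A:cor}. The first concerns a standard initialization that has no almost sure Lipschitz bound.

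\begin{corollary}[Gaussian Initialization]\label{C:he}
Consider a fully connected net with hidden widths $n_1,\dots,n_d$ and independent parameters. Suppose the weights are centered Gaussians of variance $2/\text{fan-in}$, and the biases are symmetric with densities at most $\Cb$. Then for all $p\geq1$,
\[
(\E R^p)^{1/p}\leq K(1+\Cb\,\delta N)^n,
\]
where $K$ depends only on $n$, $p$ and an upper bound for $\sum_j1/n_j$.
\end{corollary}

The second applies to a trained network, and assumes nothing about the conditional densities of its biases.

\begin{corollary}[Change of Distribution]\label{C:kl}
Suppose a law $\Prob$ on parameters satisfies the hypotheses of Theorem \ref{T:main}(c). If another law $\mathbb Q$ has relative entropy $D$ bits with respect to $\Prob$, then
\[
\E_{\mathbb Q}\log_2R\leq\log_2B+\sqrt{2nD}.
\]
\end{corollary}

\subsection{Geometric Intuition}

This subsection is informal. Take $n$ fixed and $\Cb=\Cg=\delta=1$. On a cube of side $h$, a pre-activation with gradient of order $1$ varies by about $h$, so about $Nh$ neurons switch inside the cube. At $h=1/N$ each cube meets $O(1)$ regions, and there are $N^n$ cubes.

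Where gradients are larger by a factor $t$, we need cubes that are $t$ times smaller, and hence $t^n$ times more numerous. By Condition 2 this occurs on an expected fraction $t^{-m}$ of the volume. The resulting contribution $N^nt^{n-m}$ is summable over dyadic $t$ exactly when $m>n$.

The tail has a similar explanation. Once cells have size $1/N$, folding the network along one coordinate doubles their number and halves the range of the folded signal. The $j$th further fold needs a bias to land in a window of length $2^{-j}/N$, and some neuron achieves this with probability about $2^{-j}$. Folding $u$ times in each coordinate thus gains a factor $2^{nu}$ with probability about $2^{-n(1+2+\dots+u)}$.

\subsection{Can Theorem \ref{T:main} Be Improved?}

The order of the bounds in (a) and (c) is already attained by one hidden layer. On $[0,1]^n$, give each coordinate $N/n$ neurons with that coordinate as pre-activation and independent biases uniform on $[0,1]$. Then $R=(1+N/n)^n=e^{-n}B$. Deep networks show that the moment threshold and the tail are optimal too.

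\begin{theorem}[Lower Bounds]\label{T:sharp}
There are ReLU nets with $N$ neurons that satisfy Conditions 1 and 2 and have the following properties.
\begin{enumerate}
\item[(a)] For any $m<np$ and $N=nJ$ with $J$ a positive integer: $\Cb=\Cg=\delta=1$ and
\[
\E R^p\geq(4J)^{-m}\,2^{(np-m)J}.
\]
\item[(b)] For fixed $m=n\geq3$ and $N\to\infty$: the constants $\Cb,\Cg,\delta$ depend only on $n$, and
\[
\E R\geq N^{n+\gamma_n-1-o(1)}.
\]
Here $\gamma_n>1$. For $n\geq4$ one can also require that $\E\|\nabla z_i(x)\|^n\leq\Cg^n$ for every $x\in\mC$, and that every set of biases has joint density at most $1$ given all other parameters.
\item[(c)] For $m=\infty$ and $2\leq u\leq N/(Kn)$, where $K$ is an absolute constant: $\Cb=\Cg=\delta=1$ and
\[
\Prob(R\geq2^{nu}B)\geq2^{-n(u^2/2+Ku\ln u)}.
\]
\end{enumerate}
\end{theorem}

With the normalization in (c), a net with one hidden layer always has $R\leq\sum_{k\leq n}\binom Nk\leq B$. The tail in (c) is therefore entirely due to depth. This supports the suggestion in \cite{HRb} that depth shows itself in the fluctuations of $R$.

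\section{Building Networks with Many Activation Regions}\label{S:max}

We now prove Theorem \ref{T:sharp}. The constructions use skip connections. A \emph{signal} is a linear combination of input coordinates and neuron outputs. Unless stated otherwise, every neuron has its own bias, independent of everything else. Neurons with zero weights can be added to reach a prescribed $N$. We use two simple facts.

\emph{Rescaling.} If a bias has density at most $\rho$, we may replace $(z,b)$ by $(\rho z,\rho b)$ and divide the outgoing weights by $\rho$. The regions do not change, the density becomes at most $1$, and the gradient becomes $\rho\nabla z$.

\emph{Folding.} The map $T_c(y)=2y-4(y-c)_+$ uses one neuron, has slopes $\pm2$, and maps both $[0,c]$ and $[c,2c]$ onto $[0,2c]$. Draw $c_1,\dots,c_J$ from non-overlapping windows in $[\frac14,\frac12]$, arranged from right to left. Then $2c_{j+1}\leq 2c_j\leq1$. By induction, $[0,1]$ contains $2^J$ intervals with distinct activation patterns, each mapped affinely onto $[0,2c_J]\supset[0,\frac12]$ by $T_{c_J}\circ\dots\circ T_{c_1}$. On these intervals all intermediate values lie in $[0,1]$. Windows for the maps $T_c$ are always arranged in this way below.

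\subsection{Below the Threshold}

Fold each coordinate of $[0,1]^n$ a total of $J$ times, with biases uniform on windows of length $1/(4J)$. This gives at least $2^{nJ}$ regions. After rescaling, the densities are at most $1$ and the gradients are at most $4J2^J$. Independently of the biases, keep these weights with probability $(4J2^J)^{-m}$, and otherwise set all weights to zero. Conditions 1 and 2 hold with both constants equal to $1$, and $\E R^p\geq(4J2^J)^{-m}2^{npJ}$. This proves Theorem \ref{T:sharp}(a).

\subsection{At the Threshold}

The plan is to create, on a rare event, many parallel cuts inside a thin slab. We then subdivide the slab in the other $n-1$ directions, at a cost that does not depend on the number of parallel cuts.

First let $n\geq4$ and $D=[-2,2]^n$. If a neuron has pre-activation $z$ and bias density at most $\rho$, call
\[
\rho^n\,\E\int_D\|\nabla z\|^n
\]
its \emph{cost}. By rescaling, it suffices to make every cost $O(1)$. Implied constants in this subsection depend only on $n$. Let $J$ be a large integer and $s=2^{-J}$. Let $k$ be the largest integer with $(\frac n{n-1})^k\leq J/(\ln J)^2$. Then
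\begin{equation}\label{E:k}
k=O(\ln J),\qquad 2^k=J^{\gamma_n-o(1)}.
\end{equation}

\paragraph{Trials and guards.} Let $H$ be a large number, to be chosen last. A \emph{trial} with window $I$ and rate $\theta$ is a neuron $v=(y-b)_+$ with the following bias. With probability $\theta$ (success), $b$ is uniform on $I$. Otherwise (failure), $b$ is uniform on $[-4H,-3H]$. For large $H$ its density is at most $\theta/|I|$.

To each trial we attach an \emph{alarm} neuron $(v-b')_+$, with $b'$ uniform on $[H,2H]$. Let $S$ be the sum of the alarms built so far. The \emph{guard} of a signal $y$ is
\[
[y]:=\max\{y-100S,-b''\}=y-100S+(100S-y-b'')_+,\qquad b''\text{ uniform on }[H,2H].
\]

\paragraph{Step 1: a slab with $2^k$ layers.} Let $v_\pm=(\pm x_1/s-b_\pm)_+$ be trials with window $[1,2]$ and rate $s$. Set
\[
y_0=[x_1/s-v_++v_-],\qquad y_i=[T_{c_i}(y_{i-1})],\quad i=1,\dots,k.
\]
Here the neuron in $T_{c_i}$ is a trial with a folding window of length $1/(4k)$ and a rate $\theta_i$ chosen below. Each guard includes the alarms of all trials up to and including those in its argument. Finally set $x_l^*=[x_l]$ for $l=1,\dots,n$. There are no further trials or guards.

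We claim that on $D$ each guard equals its argument if all trials so far have succeeded, and is constant otherwise. While the trials succeed, the inputs and outputs of trials and the arguments of guards are bounded independently of $H$. Take $H$ to be more than four times this bound. Then $S=0$ and $[y]=y$. The first failed trial has $v\geq3H-H/4$ on $D$, so $S\geq H/2$ from then on. By induction, guarded signals are bounded by $2H$ in absolute value, trial outputs by $6H$, and arguments of guards by $28H$. Since $28H-50H<-2H$, every later guard equals the constant $-b''$. This proves the claim.

Alarms and guards have bias density $1/H$, while no weight depends on $H$. Their costs are therefore at most $1$ for large $H$. The trials $v_\pm$ have density at most $s$ and gradient of norm $1/s$, so they cost $O(1)$.

Let $P_i=s^2\theta_1\cdots\theta_i$ be the probability that all trials up to the one in $T_{c_i}$ succeed, and put $w_i=4^{kn}P_is^{1-n}$. On this event, $\nabla y_i$ has norm at most $2^i/s$ and vanishes for $|x_1|>2s$. Off this event it vanishes on $D$. The trial in $T_{c_i}$ thus costs
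\[
O\big((k\theta_i)^nP_{i-1}(2^i/s)^ns\big)=O(\theta_i^nw_{i-1}).
\]
Choose $\theta_i=w_{i-1}^{-1/n}$, so that this cost is $O(1)$ and $w_i=w_{i-1}^{1-1/n}$. Since $w_0\geq s^{3-n}\geq2^J$, we have $\theta_i\leq1$. For large $J$ we also have
\[
\log_2w_k\geq J(1-1/n)^k\geq(\ln J)^2\geq2kn,
\]
which says that $P_k\geq s^{n-1}$. Decrease $\theta_k$ until $P_k=s^{n-1}$. Let $\Omega$ be the event that all trials succeed, so that $\Prob(\Omega)=s^{n-1}$.

\paragraph{Step 2: folds confined near the slab.} All remaining neurons are built from the signals $x_l^*$. Their gradients vanish off $\Omega$, so we describe them on $\Omega$, where $x_l^*=x_l$. Put $t_0=x_1^*$, and for $j=1,\dots,J$ put
\[
t_j=2t_{j-1}-(2t_{j-1}-\beta_j)_++(-2t_{j-1}-\beta_j')_+,\qquad
\pi_j=(t_j-\mu_j)_++(-t_j-\mu_j')_+,
\]
with $\beta_j,\beta_j'$ uniform on $[3,4]$ and $\mu_j,\mu_j'$ uniform on $[1,2]$. By induction, $t_j$ is $2^jx_1$ clipped to $[-\beta_j',\beta_j]$. Hence $\pi_j=0$ for $|x_1|\leq2^{-j}$, and $\pi_j\geq1$ for $|x_1|\geq4\cdot2^{-j}$. Also $\|\nabla\pi_j\|\leq2^j$, and $\nabla\pi_j$ vanishes outside the shell $2^{-j}\leq|x_1|\leq4\cdot2^{-j}$.

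For each $l=2,\dots,n$, build a separate chain
\[
f_0=x_l^*,\qquad f_j=\max\{T_{c_j'}(f_{j-1})-3\pi_j,\,-\mu_j''\},\quad j=1,\dots,J.
\]
The maximum uses one neuron, with $\mu_j''$ uniform on $[1,2]$. The bias $c_j'$ is uniform on a folding window of length $\frac18(J-j+1)^{-2}$. These lengths sum to less than $\frac14$.

Since $T_{c_j'}\leq1$, the signal $f_j$ is constant for $|x_1|\geq4\cdot2^{-j}$. Moreover $\|\nabla f_j\|\leq2\|\nabla f_{j-1}\|+3\|\nabla\pi_j\|$, and a point lies in at most three shells. So $\|\nabla f_j\|\leq10\cdot2^j$. Every pre-activation used at stage $j$ therefore has gradient $O(2^j)$, supported within $D$ on $|x_1|\leq8\cdot2^{-j}$. Its cost is
\[
O\big((J-j+1)^{2n}s^{n-1}2^{j(n-1)}\big)=O\big((J-j+1)^{2n}2^{-(J-j)(n-1)}\big)=O(1).
\]
End each chain with $J$ neurons that have pre-activation $f_J$ and biases uniform on $[0,\frac12]$. By the same estimate each costs $O(1)$. In total we have used $\Theta(J)$ neurons.

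\paragraph{Step 3: counting.} On $\Omega$, consider the box $[0,s]\times[0,1]^{n-1}$. There $S$ and all $\pi_j$ vanish, so each pre-activation depends on at most one coordinate. Along $x_1$ we have $y_0=x_1/s$, and the folds of Step 1 give at least $2^k$ patterns. Along each other coordinate, the folds give $2^J$ intervals, and the last $J$ neurons cut each of them $J$ times. Hence
\[
\E R\geq s^{n-1}\cdot2^k(J2^J)^{n-1}=2^kJ^{n-1}=N^{n+\gamma_n-1-o(1)}
\]
by \eqref{E:k}.

\paragraph{Step 4: the remaining claims.} For the pointwise version, rescale first. Then replace the input $x$ by $x-\tau$, with $\tau$ independent and uniform on $[0,1]^n$, and take $\mC=[0,2]^n$. This only shifts the biases. Given $\tau$, they are independent with densities at most $1$. Averaging over $\tau$ shows that any set of them has joint density at most $1$ given the others. The shifted box lies in $\mC$, and for $x\in\mC$ we have $\E\|\nabla z(x-\tau)\|^n\leq\E\int_D\|\nabla z\|^n=O(1)$.

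For $n=3$, take $\mC=D=[0,1]^3$ and omit $v_-$, which is not needed when $x_1\geq0$. Then $P_0=s$, so again $w_0\geq2^J$, and the rest of Steps 1--3 is unchanged. This proves Theorem \ref{T:sharp}(b).

\subsection{In the Tail}

We build a net on $[0,1]$ with at most $M=\lfloor N/n\rfloor$ neurons and use an independent copy for each coordinate. Let $r$ be the largest integer with $2^r\leq M/10$, and let $w=\lceil u\rceil+8$. If $K$ is large enough, then $r\geq1$ and $w\leq M/2$. Also
\[
2^{r+w}\geq9M2^u\geq2^uB^{1/n}.
\]
Put $a_0=1$, and for $j=1,\dots,r+w$ put
\[
d_j=|j-r|+1,\qquad a_j=2^{-j}\Big(1-\sum_{i=1}^j\frac1{8d_i^2}\Big)>0,\qquad I_j=[a_j,a_{j-1}/2].
\]
Then $|I_j|=2^{-j}/(8d_j^2)$. Start from $y=x$. Stage $j$ applies the update $y\mapsto y-2(y-b)_+$ a total of $\lceil2^r/d_j^2\rceil$ times. Each bias has density $1$ on $I_j$, and its remaining mass is uniform on $[1,2]$. This uses at most $4\cdot2^r+r+w\leq M$ neurons. The signal $y$ always has slope $\pm1$, so both conditions hold with constant $1$.

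Stage $j$ fixes $[0,a_j]$ pointwise. Suppose one of its biases lies in $I_j$. The first such bias $b$ moves $a_{j-1}$ to $2b-a_{j-1}\leq0$, where it stays. By continuity, every value in $(0,a_j)$ then has at least two preimages in $(0,a_{j-1})$. If this happens at all stages, every value in $(0,a_{r+w})$ is taken at least $2^{r+w}$ times. The final signal is injective on each region, so a value not taken at a breakpoint shows that there are at least $2^{r+w}$ regions.

The stages are independent, and stage $j$ has a bias in $I_j$ with probability at least $1-\exp(-2^{r-j}/(8d_j^4))$. The product of these bounds over $j\leq r$ is at least
\[
\prod_{d\geq1}\big(1-e^{-2^{d-1}/(8d^4)}\big)>0,
\]
an absolute constant. The product over $j>r$ is at least
\[
\prod_{i=1}^w\frac{2^{-i}}{16(i+1)^4}=2^{-u^2/2-O(u\ln u)}.
\]
Both region counts and probabilities multiply over the $n$ coordinates. This proves Theorem \ref{T:sharp}(c).

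\section{Conclusion}

With diffuse biases, a bounded gradient moment of order $m$ guarantees a polynomial expected number of activation regions exactly when $m\geq n$. (The case $m=n=1$ is the known bound along a line.) For $n\geq3$, it guarantees the shallow-network order $N^n$ exactly when $m>n$. When all neurons are Lipschitz, depth cannot raise the order of any fixed moment of the count, but it can create a log-normal tail.

Some questions remain. At $m=n$ we have not found the exact degree of the polynomial, and for $m=n=2$ we have not decided whether $O(N^2)$ holds. We have not settled the endpoint $m=np$ for $p>1$. Finally, the upper bounds hold for all the architectures considered here, but the lower bounds use skip connections, and we have not proved them for strictly layered networks.

\appendix

\section{Proofs of the Geometric Lemmas}\label{A:lemmas}

\subsection{Proof of Lemma \ref{L:cut}}

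If $z$ is constant on $P$, then $\Delta(t)=0$ for all but one $t$. Otherwise, put $P_t^\pm=P\cap\{\pm(z-t)>0\}$. The closures of these two sets cover $\overline P$. So the smaller of the two distances $\dist(x,P_t^\pm)$ equals $\dist(x,P)$. Write $D_t(x)\in[\dist(x,P),\infty]$ for the larger one. Then
\[
\Delta(t)=\lambda^n\int_{\R^n}e^{-\pi\lambda^2D_t(x)^2}\,dx\in[0,W_\lambda(P)].
\]
Fix $x$, and let $x'$ be its nearest point in $\overline P$. By convexity,
\[
\|x-y\|^2\geq\|x-x'\|^2+\|x'-y\|^2,\qquad y\in P.
\]
For at least one choice of sign, all $y\in P_t^\pm$ satisfy $|z(y)-z(x')|\geq|t-z(x')|$. Therefore
\begin{equation}\label{E:pyth}
D_t(x)^2\geq\dist(x,P)^2+\big(|t-z(x')|/L\big)^{2/\alpha}.
\end{equation}
Let $\xi\geq0$ satisfy $\Prob(\xi>r)=e^{-\pi r^2}$, so that $\E\xi=\frac12$. By Jensen's inequality,
\[
\int_\R e^{-\pi\lambda^2(|t|/L)^{2/\alpha}}dt=2L\lambda^{-\alpha}\,\E\xi^\alpha\leq2^{1-\alpha}L\lambda^{-\alpha}.
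\]
Now use \eqref{E:pyth} and integrate first in $t$ and then in $x$.\hfill$\square$

\subsection{Proof of Lemma \ref{L:morrey}}

For $x\in Q$ and $0<t\leq1$, let $Q_{x,t}=(1-t)x+tQ\subset Q$ and $M(x,t)=\avg_{Q_{x,t}}z$. Then $M(x,t)\to z(x)$ as $t\to0$. Let $d=h\sqrt n$ be the diameter of $Q$. Differentiating $M(x,t)=\avg_{v\in Q}z((1-t)x+tv)$ gives
\begin{equation}\label{E:M}
|\partial_tM|\leq d\avg_{Q_{x,t}}\|\nabla z\|,\qquad\|\nabla_xM\|\leq\avg_{Q_{x,t}}\|\nabla z\|.
\end{equation}
Since $\vol Q_{x,t}=t^n\vol Q$, H\"older's inequality bounds these averages by $gt^{-n/m}=gt^{\alpha-1}$. Passing from $z(x)$ to $M(x,t)$, then to $M(y,t)$, and then to $z(y)$, we find
\[
|z(x)-z(y)|\leq\frac2\alpha\,dg\,t^\alpha+gt^{\alpha-1}\|x-y\|.
\]
Take $t=\|x-y\|/d$.\hfill$\square$

\subsection{Proof of Lemma \ref{L:segment}}

Replace $Q$ by a subcube of side $\|x-y\|_\infty$ that contains $x$ and $y$. The quantity $G=(\int_Q\|\nabla z\|^n)^{1/n}$ is invariant under dilations of the domain, so we may assume that $Q=[0,1]^n$. Let $w$ be uniform on $[x,y]$. One of its coordinates is uniform on $[0,1]$. A fixed point thus lies in $Q_{w,t}$ with probability at most $\min\{1,t/(1-t)\}\leq2t$. By Jensen's inequality and Fubini's theorem,
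\[
\E_w\avg_{Q_{w,t}}\|\nabla z\|\leq(2t^{1-n})^{1/n}G.
\]
Integrating the first bound in \eqref{E:M} over $0<t<1$ gives $\E_w|z(w)-\avg_Qz|\leq2n^{3/2}G$. On the other hand, $z(w)$ is uniform on an interval of length $|z(x)-z(y)|$. Its mean distance from any constant is at least a quarter of that length.\hfill$\square$

\section{Proof of Theorem \ref{T:main}}\label{A:main}

Let $\mG_i$ be the $\sigma$-field generated by $b_1,\dots,b_{i-1}$ and the incoming weights of neurons $1,\dots,i$. The function $z_i$ and the cells at time $i-1$ are $\mG_i$-measurable. Given $\mG_i$, the bias $b_i$ has density at most $\Cb$. The \emph{cubes of level $j$} are the $2^{jn}$ dyadic subcubes of $\mC$ with side $2^{-j}\delta$.

\subsection{Above the Threshold: Part (a)}\label{A:a}

Put
\[
q=\frac{2p(1+\varepsilon)}{\varepsilon},\qquad\kappa=\frac{6\,n^{n/(2m)}}{1-n/m}\leq6\Big(1+\frac1\varepsilon\Big)n^{n/(2m)}.
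\]
For a cube $Q\subset\mC$ of side $h$, define
\[
a_{i,Q}=\kappa\,\Cb\,h\Big(\avg_Q\|\nabla z_i\|^m\Big)^{1/m},\qquad A_Q=\sum_{i=1}^Na_{i,Q}.
\]
Call $Q$ \emph{good} if $A_Q\leq2^{-q}n$, and \emph{bad} otherwise. Goodness may depend on all the biases. The next lemma handles this dependence.

\begin{lemma}\label{L:local}
Every fixed cube $Q\subset\mC$ satisfies $\E[R(Q)^q\one_{Q\text{ good}}]\leq(2e)^{nq}$.
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the sum of $W_{1/h}(P)$ over the cells $P$ of $Q$ at time $i$. By \eqref{E:wills}, $\Phi_0=2^n$ and $R(Q)\leq\Phi_N$. Apply Lemma \ref{L:cut} to each cell, with $\lambda=1/h$ and with $L,\alpha$ from Lemma \ref{L:morrey}. Since $\Cb2^{1-\alpha}Lh^\alpha\leq a_{i,Q}$, we get
\[
\Phi_i=(1+U_i)\Phi_{i-1},\qquad0\leq U_i\leq1,\qquad\E[U_i\mid\mG_i]\leq a_{i,Q}.
\]
By convexity, $(1+U_i)^q\leq1+(2^q-1)U_i$. Hence $\E[\Phi_i^q\mid\mG_i]\leq\Phi_{i-1}^q\exp(2^qa_{i,Q})$. The variables $a_{1,Q},\dots,a_{i,Q}$ are $\mG_i$-measurable, so induction gives
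\[
\E\big[\Phi_N^q\exp(-2^qA_Q)\big]\leq2^{nq}.
\]
When $Q$ is good, the exponential is at least $e^{-n}$.
\end{proof}

We next count bad cubes. Put $X=2^qA_\mC/n$. Condition 2 and Minkowski's inequality give $\|X\|_m\leq2^q\kappa\Lambda/n$. Averaging over the cubes of level $j$, we have $(\avg_Qa_{i,Q}^m)^{1/m}=2^{-j}a_{i,\mC}$. By Minkowski's inequality again,
\begin{equation}\label{E:mink}
\Big(\avg_QA_Q^m\Big)^{1/m}\leq2^{-j}A_\mC.
\end{equation}
So the fraction $F_j$ of cubes of level $j$ that are bad satisfies
\begin{equation}\label{E:bad}
F_j\leq\min\{1,(2^{-j}X)^m\}.
\end{equation}
As $m>n$, the number $2^{jn}F_j$ of bad cubes is zero for all large $j$.

Let $j_0\geq0$ be the least integer with $2^{j_0}\geq\|X\|_m$. Start with the cubes of level $j_0$. Keep each good cube, split each bad cube into its $2^n$ children, and repeat. This ends with a finite partition of $\mC$ into good cubes. Let $S_j$ be the sum of $R(Q)$ over the cubes kept at level $j$, so that $R\leq\sum_{j\geq j_0}S_j$. Define
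\[
Y_j=\Big(\avg_{Q\text{ of level }j}R(Q)^q\one_{Q\text{ good}}\Big)^{1/q}.
\]
Lemma \ref{L:local} gives $\|Y_j\|_q\leq(2e)^n$. Clearly $S_{j_0}\leq2^{nj_0}Y_{j_0}$. For $j>j_0$, every kept cube has a bad parent, so H\"older's inequality gives
\[
S_j\leq2^{nj}Y_jF_{j-1}^{1-1/q}.
\]
Define $s$ by $1/s=1/p-1/q$. Then $s(1-1/q)\geq1$, and our choice of $q$ gives $m/s\geq(1+\varepsilon/2)n$. For $j=j_0+1+l$ with $l\geq0$, \eqref{E:bad} gives $\E F_{j-1}\leq2^{-lm}$. By H\"older's inequality in probability and $F_{j-1}\leq1$,
\[
\|S_j\|_p\leq2^{nj}\|Y_j\|_q(\E F_{j-1})^{1/s}\leq(2e)^n2^{n(j_0+1)}2^{-l\varepsilon n/2}.
\]
Summing over $j$, we obtain
\[
\|R\|_p\leq(2e)^n2^{nj_0}\Big(1+\frac{2^n}{1-2^{-\varepsilon/2}}\Big).
\]
Since $2^{j_0}\leq1+2^{q+1}\kappa\Lambda/n$, part (a) follows.\hfill$\square$

\subsection{At the Threshold: Part (b)}

In this subsection we instead define
\[
a_{i,Q}=8n^{3/2}\Cb\Big(\int_Q\|\nabla z_i\|^n\Big)^{1/n},\qquad A_Q=\sum_{i=1}^Na_{i,Q},\qquad\Gamma=1+\|A_\mC\|_n\leq1+8n^{3/2}\Lambda,
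\]
and call $Q$ good if $A_Q\leq1$. By Lemma \ref{L:segment}, the range of $z_i$ on a cell of $Q$ at time $i-1$ has length at most $a_{i,Q}/\Cb$. Given $\mG_i$, each such cell is therefore cut with probability at most $a_{i,Q}$. As in \eqref{E:mink}, at every level $j$ we have
\begin{equation}\label{E:energy}
\E\sum_{Q\text{ of level }j}A_Q^n\leq\E A_\mC^n\leq\Gamma^n.
\end{equation}

\paragraph{Step 1: few levels matter.} Put $J=11N^2$. We show that, outside an event of probability at most $2^{-N}\Gamma$, all cubes of level $J$ are good.

Write $|P|=\vol P/\vol\mC$, and let $V_i=\sum_P|P|^{-1/(2n)}$, summed over the cells of $\mC$ at time $i$. Suppose $b_i$ divides the range of $z_i$ on a cell $P$ in proportions $u$ and $1-u$. Shrinking $P$ towards a minimizer or a maximizer of $z_i$ on $\overline P$ shows that the two parts have relative volumes at least $u^n|P|$ and $(1-u)^n|P|$. Hence
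\[
\E[V_i\mid\mG_i]\leq V_{i-1}\Big(1+a_{i,\mC}\int_0^1\big(u^{-1/2}+(1-u)^{-1/2}\big)du\Big)=V_{i-1}(1+4a_{i,\mC}).
\]
It follows that $\E[V_N/\prod_i(1+4a_{i,\mC})]\leq1$. By Markov's inequality, the event
\[
\Omega=\Big\{A_\mC\leq2^N\ \text{ and }\ V_N\leq2^N\prod_i(1+4a_{i,\mC})\Big\}
\]
has $\Prob(\Omega^c)\leq2^{-N}\Gamma$. In particular, $\E[R\one_{\Omega^c}]\leq\Gamma$.

On $\Omega$ we have $V_N\leq2^{N+N(N+3)}\leq2^{5N^2}$. So every cell of $\mC$, at every time, has $|P|^{-1/n}\leq2^{10N^2}$. Since $\nabla z_i$ is constant on each cell at time $i-1$, almost everywhere in $\mC$ we have
\[
\|\nabla z_i\|\leq2^{10N^2}\Big(\avg_\mC\|\nabla z_i\|^n\Big)^{1/n}.
\]
Thus every cube $Q$ of level $J$ has $A_Q\leq2^{-J}2^{10N^2}A_\mC\leq1$ on $\Omega$.

\paragraph{Step 2: few cells are cut many times.} Fix a level $j\leq J$. The cells that appear over time in a cube $Q$ form a binary tree. Its root has generation $0$, and cutting a cell of generation $k$ creates two cells of generation $k+1$. Let $Z_k(Q)\leq2^k$ be the number of cells of generation $k$ that ever appear. At most $Z_k(Q)$ of them are present at any one time. Summing the conditional probabilities of cuts over time gives
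\[
\E Z_{k+1}(Q)\leq2\,\E[Z_k(Q)A_Q].
\]
Put $\nu_k=\E\sum_Q2^{-k}Z_k(Q)$, summed over level $j$. H\"older's inequality, the bound $2^{-k}Z_k(Q)\leq1$ and \eqref{E:energy} give $\nu_{k+1}\leq\nu_k^{1-1/n}\Gamma$. Since $\nu_0\leq2^{nJ}$ and $\Gamma\geq1$, iteration gives
\[
\nu_k\leq\Gamma^n\,2^{nJ(1-1/n)^k}.
\]
From now on let $k\geq1$ be the least integer with $(\frac n{n-1})^k\geq nJ$. Then
\begin{equation}\label{E:nu}
\nu_k\leq2\Gamma^n,\qquad2^k\leq2(nJ)^{\gamma_n}.
\end{equation}

\paragraph{Step 3: later generations in good cubes.} Let $L_i$ be the number of cells of $Q$ at time $i$ whose generation is at least $k$. Let $M_i$ be the number of cells of generation exactly $k$ that neuron $i$ creates. Then $L_0=0$ and
\[
\E[L_i\mid\mG_i]\leq(1+a_{i,Q})L_{i-1}+\E[M_i\mid\mG_i].
\]
Multiply by $\exp(-\sum_{l\leq i}a_{l,Q})$, take expectations and iterate. This gives $\E[L_Ne^{-A_Q}]\leq\E\sum_iM_i=\E Z_k(Q)$. Fewer than $2^k$ cells have generation below $k$. Therefore
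\begin{equation}\label{E:late}
R(Q)\leq2^k+L_N,\qquad\E[L_N\one_{Q\text{ good}}]\leq e\,\E Z_k(Q).
\end{equation}

\paragraph{Step 4: summing over levels.} Starting from $\mC$, keep good cubes and split bad ones. On $\Omega$ this ends by level $J$. A cube kept at level $j\geq1$ has a bad parent. By \eqref{E:energy}, the expected number of cubes kept at any one level is thus at most $2^n\Gamma^n$. By \eqref{E:nu} and \eqref{E:late}, the expected sum of $R(Q)$ over the cubes kept at a level $j\leq J$ is at most
\[
2^k2^n\Gamma^n+e2^k\nu_k\leq2^k(2^n+2e)\Gamma^n.
\]
Together with Step 1, this gives
\[
\E R\leq\Gamma+2(J+1)(nJ)^{\gamma_n}(2^n+2e)\Gamma^n.
\]
Since $J=11N^2$, part (b) follows.\hfill$\square$

\subsection{Lipschitz Neurons: Part (c)}

To get the optimal constant we use a product of $p$ weights at different scales. For $k=1,\dots,p$, put
\[
\lambda_k=2^{k-1}\Cb\Cg N/n.
\]
Let $\Phi_i^{(k)}$ be the sum of $W_{\lambda_k}(P)$ over the cells of $\mC$ at time $i$. Lemma \ref{L:cut} with $\alpha=1$ and $L=\Cg$ gives
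\[
\Phi_i^{(k)}=(1+U_{i,k})\Phi_{i-1}^{(k)},\qquad0\leq U_{i,k}\leq1,\qquad\E[U_{i,k}\mid\mG_i]\leq\frac n{2^{k-1}N}.
\]
By telescoping,
\[
\prod_{k=1}^p(1+U_{i,k})=1+\sum_{k=1}^pU_{i,k}\prod_{l<k}(1+U_{i,l})\leq1+\sum_{k=1}^p2^{k-1}U_{i,k}.
\]
The right side has conditional mean at most $1+np/N$. Using \eqref{E:wills}, we conclude that
\[
\E R^p\leq\E\prod_{k=1}^p\Phi_N^{(k)}\leq e^{np}\prod_{k=1}^p\Big(1+\frac{2^{k-1}\Lambda}n\Big)^n\leq2^{np(p-1)/2}B^p.
\]
Markov's inequality now gives $\Prob(R\geq2^{nu}B)\leq2^{n(p(p-1)/2-pu)}$. For $p=\lfloor u\rfloor+1$ we have
\[
\frac{p(p-1)}2-pu=\frac{(p-u-\frac12)^2-(u+\frac12)^2}2\leq-\frac{u(u+1)}2,
\]
which proves the tail bound.\hfill$\square$

\section{Proofs of the Corollaries}\label{A:cor}

\begin{proof}[Proof of Corollary \ref{C:he}]
Condition 1 is immediate. The gradient moments are known \cite{HN}, and we include the short computation. Fix an input $x$ and a coordinate $l$. Given the earlier layers, reversing the signs of a neuron's bias and incoming weights preserves their law. Almost surely it switches the neuron between on and off at $x$, and it preserves $(\partial_lz(x))^2$. Working layer by layer, we find that a neuron in layer $\ell$ satisfies
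\[
(\partial_lz(x))^2\overset d=\frac2n\,g^2\prod_{j<\ell}Y_j,\qquad Y_j=\frac1{n_j}\sum_{i=1}^{n_j}2\xi_{ij}g_{ij}^2.
\]
Here $g$ and the $g_{ij}$ are standard Gaussians, the $\xi_{ij}$ are Bernoulli$(\frac12)$, and all are independent.

Expand $Y_j^r$ for a positive integer $r$. Products with distinct indices have mean $1$. The others make up a fraction at most $r^2/n_j$ of the terms, and each has mean at most $\E(2g^2)^r$. So $\E Y_j^r\leq\exp(C_r/n_j)$, where $C_r$ depends only on $r$. Summing over $l$ with Minkowski's inequality gives
\[
\E\|\nabla z(x)\|^{2r}\leq\E(2g^2)^r\exp\Big(C_r\sum_j\frac1{n_j}\Big).
\]
Apply Theorem \ref{T:main}(a) with $\varepsilon=1$ and $m=2\lceil np\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:kl}]
We use the standard entropy inequality $\E_{\mathbb Q}\log_2F\leq D+\log_2\E_\Prob F$ for $F>0$, which follows from Jensen's inequality. With $F=(R/B)^p$, Theorem \ref{T:main}(c) gives
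\[
\E_{\mathbb Q}\log_2(R/B)\leq\frac Dp+\frac{n(p-1)}2.
\]
Take $p=\max\{1,\lceil\sqrt{2D/n}\rceil\}$.
\end{proof}

\section{Shared Biases}\label{A:shared}

Hanin and Rolnick \cite{HRb} expected their theorem to extend to residual and convolutional networks. Skip connections and tied weights are already allowed in Theorem \ref{T:main}. A convolutional channel also uses one bias for all of its neurons, which violates Condition 1. This affects only the constant in part (a), provided the size of a channel is bounded.

\begin{proposition}
Suppose the neurons form consecutive blocks of size at most $k$. Suppose the neurons in a block share one bias and do not feed into each other. Assume Condition 2, and assume Condition 1 with blocks in place of neurons. Then Theorem \ref{T:main}(a) holds with $K$ depending only on $p$, $\varepsilon$ and $k$.
\end{proposition}

\begin{proof}
Add one block at a time. Its pre-activations $z_l$ are affine on each current cell $P$. For all but finitely many values $t$ of its bias, the block divides $P$ into at most $2^k$ convex pieces whose closures cover $\overline P$. Let $\Delta(t)$ be the resulting increase in total weight.

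Fix $x$, with nearest point $x'\in\overline P$, and choose a piece whose closure contains $x'$. This piece is at distance $\dist(x,P)$ from $x$. Every other piece is separated from it by some hyperplane $\{z_l=t\}$. The distance from $x$ to that other piece therefore obeys the lower bound \eqref{E:pyth} with $z=z_l$. If $L_l$ is the H\"older constant of $z_l$, the integration in Lemma \ref{L:cut} gives
\[
0\leq\Delta(t)\leq(2^k-1)W_\lambda(P),\qquad\int_\R\Delta(t)\,dt\leq(2^k-1)\,2^{1-\alpha}\lambda^{-\alpha}W_\lambda(P)\sum_lL_l.
\]
In the proof of Lemma \ref{L:local}, the relative increment $U$ caused by a block now lies in $[0,2^k-1]$ and has conditional mean at most $(2^k-1)\sum_la_{l,Q}$. By convexity,
\[
(1+U)^q\leq1+\frac{2^{kq}-1}{2^k-1}\,U.
\]
So Lemma \ref{L:local} holds if goodness is defined by $A_Q\leq2^{-kq}n$. The rest of Appendix \ref{A:a} applies with $2^{kq}$ in place of $2^q$.
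\end{proof}

\end{document}
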